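# A short proof of the deterministic error bounds for sparse approximate factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poignard and Terada base their analysis of sparse approximate factor models on a deterministic theorem. Under restricted strong convexity, for an amenable penalty of limited non-convexity and suitable tuning, it bounds the $\ell_1$ and $\ell_2$ errors of every stationary point. We give a short proof of this theorem from one scalar inequality, with the same hypotheses, the same $\ell_2$ bound and a smaller $\ell_1$ bound. Their deterministic bounds for the Gaussian and least squares losses follow. Under explicit conditions on the noise, the tuning and the curvature, and an incoherence or signal strength condition, we also prove support recovery without a primal-dual witness or third derivatives. Their probabilistic support recovery statements need an additional condition on the first step estimator, as an example shows.

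## 1. Introduction

Factor models describe the covariance of a large random vector as a low rank matrix plus an idiosyncratic matrix $\Psi$. In the approximate factor models of [5], $\Psi$ need not be diagonal. Likelihood inference in this setting was studied in [2], and [3] added a penalty to obtain a sparse $\Psi$. Poignard and Terada [10] proposed to estimate the loadings first, and then to minimise a penalised Gaussian or least squares loss in $\Psi$.

Their main theorem, Theorem 3.1 of [10], controls all stationary points of a possibly non-convex penalised problem. It requires $3\mu/4<\alpha_1$, where $\alpha_1$ is the curvature of the loss and $\mu$ the non-convexity of the penalty. They refer to [9] for the proof, and the result goes back to Loh and Wainwright [7, Theorem 1]. The argument of [7] passes from subgradients to values of the penalty, bounds the $\ell_1$ norm by the penalty, and applies subadditivity. It then returns to the $\ell_1$ norm through a rearrangement lemma, which yields a cone condition. A shorter argument of Takbiri [11, Theorem 3] splits the penalty along the true support, but assumes $\mu<\alpha_1$ and so does not give the full theorem.

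Our proof never uses the value of the penalty at the estimator. A subgradient $z$ at $t$ satisfies both $zt\ge0$ and $zt\ge\gamma|t|-\mu t^2$, where $\gamma$ is the regularisation parameter. Averaging these gives
$$zt\ge\tfrac34(\gamma|t|-\mu t^2).$$
Inserting this in the first order condition proves the theorem on the whole range $3\mu/4<\alpha_1$, with no auxiliary lemma. Working with subgradients of the penalty is not new: see [14, 6]. The averaging is what reaches the full range. We keep the initial localisation step of [7], and we finish the $\ell_1$ bound by completing a square, as for the Lasso in [4, Chapter 6].

We also shorten the support recovery analysis of [10], which relies on the primal-dual witness theorems of [8] and on third order expansions. We use the classical fact that Gaussian likelihood equations are weighted least squares equations [1]. We combine it with the Schur complement argument known for the Lasso [12, Lemma 6.2]. The resulting statements differ from the printed corollaries of [10] in ways that we list.

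Section 2 fixes the setting, Section 3 states the error bounds, and Section 4 treats support recovery. The proofs are in Appendix A. That of Theorem 3.1 opens Subsection A.2 and uses nothing from Subsection A.1.

**Notations.** For a matrix, $\|\cdot\|_s$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. Matrices carry the trace inner product. The operator vec stacks all entries, and vech stacks the lower triangle. An index set used as a subscript denotes restriction.

## 2. Framework

Let $X_1,\dots,X_n\in\mathbb R^p$, $p\ge2$, be i.i.d. and centred, with covariance $\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0$. Put $\hat S=n^{-1}\sum_iX_iX_i'$, and let $\tilde\Lambda$ be the first step estimator of $\Lambda_0$.

**Assumption 1.** The eigenvalues of $\Lambda_0'\Lambda_0/p$ and $\tilde\Lambda'\tilde\Lambda/p$ lie in $[\delta^{-1},\delta]$.

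With $\Sigma(\Psi)=\tilde\Lambda\tilde\Lambda'+\Psi$, the Gaussian and least squares losses are
$$\mathbb G(\Psi)=\frac1{2p}\Big(\log|\Sigma(\Psi)|+\operatorname{tr}\big(\hat S\Sigma(\Psi)^{-1}\big)\Big),\qquad \mathbb F(\Psi)=\frac1{2p}\|\Sigma(\Psi)-\hat S\|_F^2 .$$
After a penalty is added, they are minimised over the convex sets $\Omega^{g}$ and $\Omega^{ls}$ respectively, where
$$\Omega^{ls}=\{\Psi=\Psi':\ b_1I\prec\Psi\prec b_2I,\ g(\operatorname{vech}\Psi)\le R\},\qquad \Omega^{g}=\{\Psi\in\Omega^{ls}:\ 2\hat S-\Sigma(\Psi)\succ aI\}.$$
Here $a,b_1,b_2,R>0$, and $g$ is convex with $g\ge\|\cdot\|_1$. Define
$$W=\Sigma(\Psi_0)-\hat S,\qquad e_n=\frac1p\Big(\|\hat S-\Sigma_0\|_F+\|\tilde\Lambda\tilde\Lambda'-\Lambda_0\Lambda_0'\|_F\Big),$$
so that $\|W\|_F\le pe_n$. For $\Delta=\Psi-\Psi_0$, the gradients are exactly
$$\nabla\mathbb G(\Psi)=\frac1{2p}\Sigma(\Psi)^{-1}(\Delta+W)\Sigma(\Psi)^{-1},\qquad \nabla\mathbb F(\Psi)=\frac1p(\Delta+W).\tag{2.1}$$
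We also write
$$\ell=\lambda_{\max}(\tilde\Lambda\tilde\Lambda')+\lambda_{\max}(\Psi_0)+1,\qquad \bar\ell=\lambda_{\max}(\tilde\Lambda\tilde\Lambda')+b_2,\qquad \alpha_g=\frac{a}{2p\ell^3}.$$

**Assumption 2.** The penalty $\rho(\theta)=\sum_j\rho(\theta_j)$, with parameter $\gamma>0$, is *$\mu$-amenable* for some $\mu\ge0$:

- (i) $\rho$ is even and $\rho(0)=0$;
- (ii) $\rho$ is non-decreasing on $[0,\infty)$;
- (iii) $\rho(t)/t$ is non-increasing on $(0,\infty)$;
- (iv) $\rho$ is differentiable away from $0$;
- (v) $\rho'(t)\to\gamma$ as $t\downarrow0$;
- (vi) $\rho(t)+\mu t^2/2$ is convex.

It is called *$(\mu,\zeta)$-amenable*, $\zeta>0$, if also $\rho'(t)=0$ for $t\ge\zeta\gamma$.

Set $\partial\rho(t)=\{\rho'(t)\}$ for $t\neq0$ and $\partial\rho(0)=[-\gamma,\gamma]$, coordinatewise for vectors. For a differentiable loss $\mathbb L_n$, a feasible $\hat\theta$ is *stationary* if for each feasible $\theta$ there is $z\in\partial\rho(\hat\theta)$ with
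$$\langle\nabla\mathbb L_n(\hat\theta)+z,\theta-\hat\theta\rangle\ge0 .\tag{2.2}$$
This says that all feasible directional derivatives are non-negative. It therefore holds at every local minimiser over a convex set.

Put $s=\sqrt{\log d/n}$. A loss on $\mathbb R^d$ satisfies *restricted strong convexity* (RSC) at $\theta_0$, with $\alpha_1,\alpha_2>0$ and $\tau_1,\tau_2\ge0$, if
$$\langle\nabla\mathbb L_n(\theta_0+\Delta)-\nabla\mathbb L_n(\theta_0),\Delta\rangle\ge
\begin{cases}\alpha_1\|\Delta\|_2^2-\tau_1s^2\|\Delta\|_1^2,&\|\Delta\|_2\le1,\\ \alpha_2\|\Delta\|_2-\tau_2s\|\Delta\|_1,&\|\Delta\|_2\ge1.\end{cases}$$

## 3. Error bounds

Let $\Theta\subseteq\mathbb R^d$ be convex and consider
$$\min\{\mathbb L_n(\theta)+\rho(\theta):\ \theta\in\Theta,\ \|\theta\|_1\le R\}.\tag{3.1}$$
Let $\theta_0$ be feasible, with support $\mathcal A$ of size $k_0$.

**Theorem 3.1.** *Let $\mathbb L_n$ satisfy RSC at $\theta_0$, and let $\rho$ be $\mu$-amenable with $\kappa:=4\alpha_1-3\mu>0$. Assume*
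$$4\max\{\|\nabla\mathbb L_n(\theta_0)\|_\infty,\ \alpha_2s\}\le\gamma\le\frac{\alpha_2}{6R},\qquad n\ge\frac{16R^2\max\{\tau_1^2,\tau_2^2\}}{\alpha_2^2}\log d.\tag{3.2}$$
*Then every stationary point $\hat\theta$ of (3.1) satisfies*
$$\|\hat\theta-\theta_0\|_2\le\frac{6\gamma\sqrt{k_0}}{\kappa},\qquad\|\hat\theta-\theta_0\|_1\le\frac{49\gamma k_0}{4\kappa}.\tag{3.3}$$

**Remark.**

(i) This contains Theorem 3.1 of [10]. The hypotheses and the $\ell_2$ bound are identical. The $\ell_1$ constant there is $6(16\alpha_1-9\mu)/\kappa^2=24/\kappa+18\mu/\kappa^2$, and in [7] it is $24/\kappa$. Both exceed $49/(4\kappa)$.

(ii) The weight $3/4$ only serves to match the known statement. The proof gives (A.4) below with $3\gamma/8$ in place of $\gamma/2$. Taking the weight $3/8$ then yields $\|\hat\theta-\theta_0\|_2\le11\gamma\sqrt{k_0}/(8\alpha_1-3\mu)$, with $\kappa>0$ relaxed to $3\mu/8<\alpha_1$. In comparison, [7] notes that its method allows $c\mu<\alpha_1$ for $c>1/2$.

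We now return to the factor model, with $\theta=\operatorname{vech}\Psi$.

**Corollary 3.2.** *Let $\Psi_0$ be feasible and $\rho$ be $\mu$-amenable. In each case below, if $3\mu/4<\alpha_1$, then every stationary point satisfies (3.3).*

- (i) *Gaussian loss, $\alpha_1=\alpha_g$, and $2\|\Psi_0^{-1}\|_s^2\|W\|_s/p\le\gamma\le\alpha_g/(6R)$.*
- (ii) *Gaussian loss, $\alpha_1=1/(2p\bar\ell^{\,2})$, and $\gamma\ge2\|W\|_s/(pb_1^2)$.*
- (iii) *Least squares loss, $\alpha_1=1/p$, and $\gamma\ge4\|W\|_{\max}/p$.*

Cases (i) and (iii) contain the deterministic parts of Corollaries 3.3 and 3.4 of [10]. Case (ii) needs no upper bound on $\gamma$. Its curvature is at least $\alpha_g$ when $\ell\ge\max\{4a,b_2\}$, hence for all large $p$.

The three lower bounds on $\gamma$ hold whenever $\gamma\ge\max\{4,2/b_1^2\}e_n$. The next lemma controls $e_n$.

**Lemma 3.3.** *Suppose that Assumption 1 holds, the $X_{ij}$ are uniformly sub-Gaussian, and $n\ge\log p$. With probability at least $1-1/p$,*
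$$e_n\le c_0\sqrt{\log p/n}+2\sqrt{\delta/p}\,\|\tilde\Lambda-\Lambda_0\|_F,$$
*where $c_0$ depends only on the sub-Gaussian constant. Hence, for $L_0>0$ and $L=c_0+2\sqrt\delta L_0$,*
$$\mathbb P\big(e_n\le L\sqrt{p/n}\big)\ge1-\frac1p-\mathbb P\big(\|\tilde\Lambda-\Lambda_0\|_F>L_0p/\sqrt n\big).\tag{3.4}$$

**Remark.** The proofs in [10] work on the event $e_n\le L\sqrt{p/n}$, where $\gamma\ge C_1\sqrt{p/n}$ suffices. They deduce it from the bound $\|\tilde\Lambda-\Lambda_0\|_F\le C(\sqrt{p/n}+p^{-1/2})$. That deduction is valid for $n=O(p^3)$. For larger $n$ the term $p^{-1/2}$ cannot be discarded: see Proposition 4.3.

## 4. Support recovery

As in Section 4 of [10], the penalty now acts on $\operatorname{vec}\Psi$, the set $\mathcal A$ is the support of $\operatorname{vec}\Psi_0$, and $\|\operatorname{vec}\Psi_0\|_1\le R/2$. The side constraint is the $\ell_1$ norm of $\operatorname{vec}\Psi$ or of $\operatorname{vech}\Psi$. The *oracle estimator* minimises the unpenalised loss over feasible matrices supported on $\mathcal A$.

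The Fisher information is $K_0=(\Sigma_0^{-1}\otimes\Sigma_0^{-1})/(2p)$. The margins of $\Psi_0$ in the constraints are
$$r_0=\min\{b_1,\ \lambda_{\min}(\Psi_0)-b_1,\ b_2-\lambda_{\max}(\Psi_0)\},\qquad r=\min\{1,\ r_0,\ \lambda_{\min}(\Sigma_0)-a\}.$$

**Theorem 4.1.** *Suppose that $r>0$, $\|K_0^{-1}\|_\infty\le\beta_\infty$, and $\rho$ is $\mu$-amenable with $\mu<\alpha_g$. Suppose that, for some $\vartheta\in(0,1]$,*
$$\frac{e_n}{\vartheta b_1^2}\le\gamma\le\frac{\vartheta r}{60\,p^{5/2}\bar\ell^{\,2}}.\tag{4.1}$$
*Then the Gaussian problem has a unique stationary point $\hat\Psi$. It is the global minimiser, and*
$$\|\hat\Psi-\Psi_0\|_{\max}\le\|W\|_{\max}+(1+\vartheta/8)\beta_\infty\gamma.\tag{4.2}$$

- (i) *If $\|K_{0,\mathcal A^c\mathcal A}K_{0,\mathcal{AA}}^{-1}\|_\infty\le1-\vartheta$, then $\operatorname{supp}\hat\Psi\subseteq\mathcal A$.*
- (ii) *If $\rho$ is $(\mu,\zeta)$-amenable and $\min_{\mathcal A}|\Psi_{0,ij}|\ge\gamma(\zeta+2\beta_\infty)+\|W\|_{\max}$, then $\hat\Psi$ is the oracle estimator, its support is $\mathcal A$, and $\|\hat\Psi-\Psi_0\|_F\le(\ell/b_1)\|W\|_F$.*

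**Proposition 4.2.** *Let $\rho$ be $(\mu,\zeta)$-amenable with $\mu<1/p$. Suppose that $\|W\|_F<r_0$, $\|W\|_{\max}\le p\gamma$ and $\min_{\mathcal A}|\Psi_{0,ij}|\ge\zeta\gamma+\|W\|_{\max}$. Then the oracle estimator is the unique stationary point and the global minimiser of the least squares problem. Its support is $\mathcal A$, and its max-norm error is at most $\|W\|_{\max}$.*

**Remark.** These results replace Corollaries 4.1 and 4.2 of [10], but they are not the printed statements.

(i) The proofs in [10] invoke Theorem A.1 of that paper, which assumes an $\ell_1$ side constraint, $\mu<\alpha_1$ and $\gamma\le\alpha_2/(8R)$. We make such conditions explicit. For the Gaussian loss, $\ell\ge p/\delta$ and $R\ge2pb_1$ give $\alpha_g/(8R)=O(p^{-5})$. For fixed $r$ and $\vartheta$, (4.1) allows the larger order $p^{-9/2}$. We add the margins because the feasible sets are not closed. We do not need bounded observations.

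(ii) On the event in (3.4), the lower bound in (4.1) holds for $\gamma\ge C_1\sqrt{p/n}$. All terms involving $W$ are then at most $\tilde L\sqrt{p/n}$, where $\tilde L=O(p^2)$ does not depend on $n$. The Gaussian proof in [10] likewise treats the norm of the inverse information as a constant, although $\beta_\infty\ge2p^3/\delta^2$.

(iii) The coefficient of $\beta_\infty\gamma$ in (4.2) is at most $9/8$. It is printed as $1$ in [10], whose proof gives $2$. The difference is absorbed in $\tilde L$ when $\gamma$ is of order $\sqrt{p/n}$.

(iv) We do not obtain the printed probability $1-1/p$ without the last term of (3.4). The following example shows that it is false in general.

**Proposition 4.3.** *Let $p\ge3$ and $t=1/(4\sqrt p)$. There is a bounded random vector with two one-factor representations $(\Lambda^\pm,\Psi^\pm)$ such that:*

- *each $\Psi^\pm$ has $3p-2$ non-zero entries and eigenvalues in $(1/4,2)$;*
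- *$\|\Lambda^\pm\|_2^2/p\in(1/2,2)$;*
- *$\|\Lambda^+-\Lambda^-\|_2=2t\le\|\Psi^+-\Psi^-\|_{\max}$.*

*Consequently, no estimator satisfies $\|\hat\Psi-\Psi_0\|_{\max}<t$ with probability above $1/2$ in both models.*

To apply this, fix $p$, take the MCP penalty with $\gamma=C_1\sqrt{p/n}$, and let $n\to\infty$. Both models eventually meet the printed hypotheses of Corollaries 4.1(ii) and 4.2 of [10], while the claimed error bounds tend to zero. The gap between the two loading vectors is within the term $p^{-1/2}$ allowed for the first step.

## 5. Discussion

The error bounds use three facts about a subgradient of the penalty: its size is at most $\gamma$, it never opposes the sign of its argument, and it falls from $\gamma$ at rate at most $\mu$. Support recovery needs in addition the exact gradient formula (2.1) and one block elimination. The remaining statistical limitation is the bias of the first step, which enters through $e_n$. Proposition 4.3 shows that removing it requires further identifying assumptions.

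## References

[1] Anderson, T.W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* 1, 135–141.

[2] Bai, J. and Li, K. (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. *Rev. Econ. Stat.* 98.

[3] Bai, J. and Liao, Y. (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. *J. Econometrics* 191, 1–18.

[4] Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data.* Springer.

[5] Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

[6] Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* 47. arXiv:1712.09941.

[7] Loh, P.-L. and Wainwright, M.J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 559–616.

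[8] Loh, P.-L. and Wainwright, M.J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2455–2482.

[9] Poignard, B. and Fermanian, J.-D. (2022). The finite sample properties of sparse M-estimators with pseudo-observations. *Ann. Inst. Statist. Math.* 74.

[10] Poignard, B. and Terada, Y. (2020). Statistical analysis of sparse approximate factor models. *Electron. J. Stat.* 14, 3315–3365.

[11] Takbiri, R. (2026). Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618.

[12] van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3, 1360–1392.

[13] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

[14] Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* 42. arXiv:1306.4960.

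## Appendix A: Technical appendix

Throughout, $\mathcal B=\mathcal A^c$.

### A.1. Intermediary results

The two lemmas below are needed only for the factor model.

**Lemma A.1.** *$\mathbb G$ is strictly convex on $\Omega^g$. At any $\Psi\in\Omega^g$ with $\|\Psi-\Psi_0\|_F\le1$, its second derivative in a symmetric direction $\Gamma$ is at least $\alpha_g\|\Gamma\|_F^2$.*

*Proof.* Put $\Sigma=\Sigma(\Psi)$ and $P=\Sigma^{-1}$. Since $P\Gamma P\Gamma P\succeq0$, the second derivative is
$$\frac1{2p}\operatorname{tr}\big(P\Gamma P\Gamma P(2\hat S-\Sigma)\big)\ge\frac a{2p}\|P^{1/2}\Gamma P\|_F^2\ge\frac{a\|\Gamma\|_F^2}{2p\lambda_{\max}(\Sigma)^3}.$$
If $\|\Psi-\Psi_0\|_F\le1$, then $\lambda_{\max}(\Sigma)\le\ell$. ∎

**Lemma A.2.** *Let $K\succ0$ with $\lambda_{\min}(K)\ge\mu$. Let the vectors $x,w,y,z$ satisfy $K(x+w)=-y$ and $\langle z_{\mathcal B},x_{\mathcal B}\rangle\ge\gamma\|x_{\mathcal B}\|_1-\mu\|x_{\mathcal B}\|_2^2$. Put $H=K_{\mathcal{BA}}K_{\mathcal{AA}}^{-1}$. Then $x_{\mathcal B}=0$ provided that*
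$$\|z_{\mathcal B}-y_{\mathcal B}\|_\infty+\|Hy_{\mathcal A}\|_\infty+\lambda_{\max}(K)\|w\|_2<\gamma.\tag{A.1}$$

*Proof.* Let $T=K_{\mathcal{BB}}-HK_{\mathcal{AB}}$. Since $T^{-1}=(K^{-1})_{\mathcal{BB}}$, the eigenvalues of $T$ lie between the extreme eigenvalues of $K$. Eliminating the $\mathcal A$ block gives $T(x_{\mathcal B}+w_{\mathcal B})=Hy_{\mathcal A}-y_{\mathcal B}$. Therefore
$$\gamma\|x_{\mathcal B}\|_1\le\langle z_{\mathcal B}+Tx_{\mathcal B},x_{\mathcal B}\rangle=\langle z_{\mathcal B}-y_{\mathcal B}+Hy_{\mathcal A}-Tw_{\mathcal B},\ x_{\mathcal B}\rangle.$$
By (A.1) and Hölder's inequality, this forces $x_{\mathcal B}=0$. ∎

### A.2. Proofs

**Proof of Theorem 3.1.**

*Step 1: the scalar inequality.* Let $t>0$. Conditions (i)–(v) give $0\le\rho'(t)\le\rho(t)/t\le\gamma$. By (vi), $\rho'(t)+\mu t$ is non-decreasing, so it is at least $\gamma$ by (v). By symmetry, for all real $t$ and all $z\in\partial\rho(t)$,
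$$|z|\le\gamma,\qquad zt\ge\max\{0,\ \gamma|t|-\mu t^2\}\ge\tfrac34(\gamma|t|-\mu t^2).\tag{A.2}$$

*Step 2: the first order condition.* Put $\Delta=\hat\theta-\theta_0$ and $\nu=\|\nabla\mathbb L_n(\theta_0)\|_\infty$, and note that $\|\Delta\|_1\le2R$. The sample size condition says $4R\tau_is\le\alpha_2$ for $i=1,2$. By (3.2),
$$\nu+2R\tau_1s^2\le\gamma/2,\qquad 2R(\nu+\gamma+\tau_2s)<\alpha_2,\tag{A.3}$$
because the left sides are at most $(\frac14+\frac18)\gamma$ and $(\frac5{12}+\frac12)\alpha_2$. Taking $\theta=\theta_0$ in (2.2) gives $z\in\partial\rho(\hat\theta)$ with
$$\langle\nabla\mathbb L_n(\hat\theta)-\nabla\mathbb L_n(\theta_0),\Delta\rangle\le\nu\|\Delta\|_1-\langle z,\Delta\rangle.$$
If $\|\Delta\|_2\ge1$, RSC would give $\alpha_2\le(\nu+\gamma+\tau_2s)\|\Delta\|_1<\alpha_2$. Hence the first RSC inequality applies, and (A.3) gives
$$\alpha_1\|\Delta\|_2^2\le\frac\gamma2\|\Delta\|_1-\langle z,\Delta\rangle.\tag{A.4}$$

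*Step 3: summation.* For $j\in\mathcal A$, use $-z_j\Delta_j\le\gamma|\Delta_j|$. For $j\in\mathcal B$ we have $\Delta_j=\hat\theta_j$, so the last inequality of (A.2) bounds $z_j\Delta_j$ from below. Multiplying (A.4) by four, we get
$$\kappa\|\Delta\|_2^2+\gamma\|\Delta_{\mathcal B}\|_1\le6\gamma\|\Delta_{\mathcal A}\|_1 .$$
Since $\|\Delta_{\mathcal A}\|_1\le\sqrt{k_0}\|\Delta\|_2$, the $\ell_2$ bound follows. Adding $\gamma\|\Delta_{\mathcal A}\|_1$ to both sides gives
$$\gamma\|\Delta\|_1\le7\gamma\sqrt{k_0}\|\Delta\|_2-\kappa\|\Delta\|_2^2\le\frac{49\gamma^2k_0}{4\kappa}.\qquad∎$$

**Proof of Corollary 3.2.** Put $\Delta=\hat\Psi-\Psi_0$ and $v=\operatorname{vech}\Delta$. Then $\|\Delta\|_F\ge\|v\|_2$, and $|\langle M,\Delta\rangle|\le2\|M\|_{\max}\|v\|_1$ for any matrix $M$.

For (ii) and (iii), the eigenvalues of $\Sigma(\hat\Psi)$ lie in $[b_1,\bar\ell\,]$, so (2.1) gives
$$\langle\nabla\mathbb G(\hat\Psi),\Delta\rangle\ge\frac{\|v\|_2^2}{2p\bar\ell^{\,2}}-\frac{\|W\|_s}{pb_1^2}\|v\|_1,\qquad \langle\nabla\mathbb F(\hat\Psi),\Delta\rangle\ge\frac{\|v\|_2^2}p-\frac{2\|W\|_{\max}}p\|v\|_1 .$$
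Together with (2.2), each yields (A.4) for $v$, and Step 3 applies.

For (i), integrate Lemma A.1 along the segment from $\Psi_0$ to $\hat\Psi$. Keeping only the part within Frobenius distance one of $\Psi_0$,
$$\langle\nabla\mathbb G(\hat\Psi)-\nabla\mathbb G(\Psi_0),\Delta\rangle\ge\alpha_g\min\{\|\Delta\|_F^2,\|\Delta\|_F\}\ge\alpha_g\min\{\|v\|_2^2,\|v\|_2\}.$$
This is RSC in the only direction used in Step 2, with $\alpha_1=\alpha_2=\alpha_g$ and $\tau_1=\tau_2=0$. In vech coordinates,
$$\nu\le2\|\nabla\mathbb G(\Psi_0)\|_{\max}\le\|\Psi_0^{-1}\|_s^2\|W\|_s/p\le\gamma/2,$$
and so $2R(\nu+\gamma)\le\alpha_g/2$. Thus (A.3) holds, and Steps 2 and 3 apply. ∎

**Proof of Lemma 3.3.** We have $\|\hat S-\Sigma_0\|_F\le p\|\hat S-\Sigma_0\|_{\max}$ and
$$\|\tilde\Lambda\tilde\Lambda'-\Lambda_0\Lambda_0'\|_F\le(\|\tilde\Lambda\|_s+\|\Lambda_0\|_s)\|\tilde\Lambda-\Lambda_0\|_F\le2\sqrt{\delta p}\,\|\tilde\Lambda-\Lambda_0\|_F.$$
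Each entry of $\hat S-\Sigma_0$ is an average of $n$ independent centred variables whose sub-exponential norm is at most a constant $K$. By Bernstein's inequality [13, Section 2.8], such an average exceeds $t$ in absolute value with probability at most $2\exp(-cn\min\{t^2/K^2,t/K\})$, for an absolute $c>0$. Take $t=c_0\sqrt{\log p/n}$ with $c_0$ large, and sum over the $p^2$ entries. ∎

**Proof of Theorem 4.1.** Put $\omega=2p^2\bar\ell^{\,2}\gamma$. By (4.1), $pe_n\le\omega/2$ and $\sqrt p\,\omega\le\vartheta r/30$.

*Step 1: existence and uniqueness.* The ball $\mathcal N=\{\Psi=\Psi':\|\Psi-\Psi_0\|_F\le2\omega\}$ lies in the interior of $\Omega^g$. Indeed, on $\mathcal N$,
$$\|\Psi-\Psi_0\|_s<r,\qquad\|2\hat S-\Sigma(\Psi)-\Sigma_0\|_s\le2pe_n+2\omega<r,$$
$$\|\operatorname{vec}(\Psi-\Psi_0)\|_1\le2p\omega<pb_1\le\operatorname{tr}\Psi_0\le R/2 .$$
The objective has a minimiser on the compact closure of $\Omega^g$. Let $\hat\Psi$ be such a minimiser, or any stationary point in $\Omega^g$. Write $\hat\Sigma=\Sigma(\hat\Psi)$, $\Delta=\hat\Psi-\Psi_0$ and $D=\Delta+W=\hat\Sigma-\hat S$. Test (2.2) at $\Psi_0-W\in\mathcal N$. By (2.1) and (A.2),
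$$\frac{\|D\|_F^2}{2p\bar\ell^{\,2}}\le\langle\nabla\mathbb G(\hat\Psi),D\rangle\le p\gamma\|D\|_F .$$
Thus $\|D\|_F\le\omega$, and $\hat\Psi\in\mathcal N$. By Lemma A.1, condition (vi) and $\mu<\alpha_g$, the objective is strictly convex on $\mathcal N$. So there is exactly one such $\hat\Psi$.

*Step 2: the max-norm bound.* Since $\hat\Psi$ is interior, $Z=-\nabla\mathbb G(\hat\Psi)$ belongs to $\partial\rho(\hat\Psi)$. Put $U=\Sigma_0^{-1}(\hat\Sigma-\Sigma_0)$ and $Y=(I+U)Z(I+U)'$. Then (2.1) reads
$$\Delta+W=-2p\,\hat\Sigma Z\hat\Sigma=-2p\,\Sigma_0Y\Sigma_0 .$$
Let $x,w,y,z$ be the vectorisations of $\Delta,W,Y,Z$, and let $\hat K=(\hat\Sigma^{-1}\otimes\hat\Sigma^{-1})/(2p)$. The last display says
$$\hat K(x+w)=-z,\qquad K_0(x+w)=-y.\tag{A.5}$$
Now $\|\hat\Sigma-\Sigma_0\|_F\le\|D\|_F+pe_n\le3\omega/2$. Hence $u:=\|U\|_\infty\le3\sqrt p\,\omega/(2b_1)\le\vartheta/20$, and
$$\|y-z\|_\infty\le(2u+u^2)\gamma\le\vartheta\gamma/8 .$$
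Since $x=-w-K_0^{-1}y$, the bound (4.2) follows.

*Step 3: the support.* The eigenvalues of $\Sigma_0$ and $\hat\Sigma$ lie in $[b_1,\ell]$, and $a<\lambda_{\min}(\Sigma_0)\le\ell$. So both $K=K_0$ and $K=\hat K$ satisfy
$$\lambda_{\min}(K)\ge\frac1{2p\ell^2}\ge\alpha_g>\mu,\qquad\lambda_{\max}(K)\|w\|_2\le\frac{e_n}{2b_1^2}\le\frac{\vartheta\gamma}2 .$$
The hypothesis on $z$ in Lemma A.2 holds by (A.2).

For (i), apply Lemma A.2 to the second equation of (A.5). The left side of (A.1) is at most
$$\big(\vartheta/8+(1-\vartheta)(1+\vartheta/8)+\vartheta/2\big)\gamma<\gamma,$$
so $x_{\mathcal B}=0$.

For (ii), (4.2) gives $|\hat\Psi_{ij}|\ge\zeta\gamma$ on $\mathcal A$, so $z_{\mathcal A}=0$. Apply Lemma A.2 to the first equation of (A.5), with $z$ in the role of $y$. The left side of (A.1) is at most $\gamma/2$, so $x_{\mathcal B}=0$. Thus $\hat\Psi$ has support $\mathcal A$, and $\nabla\mathbb G(\hat\Psi)$ vanishes on $\mathcal A$. By strict convexity of $\mathbb G$, it is the oracle estimator.

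Finally, $x'\hat K(x+w)=-x'z=0$. The Cauchy–Schwarz inequality gives $x'\hat Kx\le w'\hat Kw$, whence $\|x\|_2\le(\ell/b_1)\|w\|_2$. ∎

**Proof of Proposition 4.2.** Let $\Psi^\circ$ equal $\Psi_0-W$ on $\mathcal A$ and zero on $\mathcal B$. Then $\|\Psi^\circ-\Psi_0\|_F<r_0$ and $\|\operatorname{vec}(\Psi^\circ-\Psi_0)\|_1<pb_1\le R/2$, so $\Psi^\circ$ is feasible. By (2.1), $\nabla\mathbb F(\Psi^\circ)$ vanishes on $\mathcal A$, so $\Psi^\circ$ is the oracle estimator.

On $\mathcal A$ we have $|\Psi^\circ_{ij}|\ge\zeta\gamma$. On $\mathcal B$ the gradient entries are $W_{ij}/p\in[-\gamma,\gamma]$. Hence $-\nabla\mathbb F(\Psi^\circ)\in\partial\rho(\Psi^\circ)$, and $\Psi^\circ$ is stationary. The objective is strictly convex because $\mu<1/p$, which gives uniqueness and global optimality. The error bound is immediate from the definition of $\Psi^\circ$. ∎

**Proof of Proposition 4.3.** Let $\xi,\xi_0,\dots,\xi_p$ be independent random signs and $X=(\xi_0+\xi_j)_{1\le j\le p}$. Its covariance is $\Sigma=\mathbf 1\mathbf 1'+I$. With $\mathbf e_1$ the first basis vector, set
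$$\Lambda^\pm=\mathbf 1\pm t\mathbf e_1,\qquad\Psi^\pm=\Sigma-\Lambda^\pm(\Lambda^\pm)'=I\mp t(\mathbf e_1\mathbf 1'+\mathbf 1\mathbf e_1')-t^2\mathbf e_1\mathbf e_1'.$$
Then $\|\Psi^\pm-I\|_s\le2t\sqrt p+t^2<3/4$ and $\Psi^\pm_{12}=\mp t$. The three listed properties follow.

For either choice of $\Lambda$, we have $\Sigma-\Lambda\Lambda'\succ0$, so $\Lambda'\Sigma^{-1}\Lambda<1$. Define
$$F=\Lambda'\Sigma^{-1}X+(1-\Lambda'\Sigma^{-1}\Lambda)^{1/2}\xi,\qquad\epsilon=X-\Lambda F.$$
These variables are bounded, centred and uncorrelated, with $\mathbb E F^2=1$ and $\operatorname{Var}\epsilon=\Sigma-\Lambda\Lambda'$. Both pairs are therefore factor representations of the same $X$. The two events $\{\|\hat\Psi-\Psi^\pm\|_{\max}<t\}$ are disjoint, so they cannot both have probability above $1/2$. ∎
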